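# Optimal Trade-offs Between Rounds and Users in Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph, Mao, and Roth showed that, when $\varepsilon=O(1)$ and rounds are unlimited, the communication complexity of a two-party problem determines the sample complexity of its sequentially interactive locally private analogue. They also showed that one extra round can save exponentially many users. We determine how far both results extend.

First, we give a formula for the sample complexity at every $\varepsilon$ and every number of rounds $r$, tight up to constant factors. For $\varepsilon\le1$ it is the $r$-round communication complexity divided by $\varepsilon^2$. For large $\varepsilon$ we prove that a further term, as large as $r\log r$, is unavoidable. Second, we characterize the possible trade-offs between rounds and users. At any fixed $\varepsilon$, every statistical problem obeys one inequality, and every nonincreasing curve obeying it is attained, up to constant factors, by a two-party problem.

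## 1 Introduction

In *local differential privacy* [DMNS06, KLNRS11], each user randomizes her own data before anyone else sees it. In a *sequentially interactive* protocol [DJW13], an analyst questions fresh users in each round and may base the questions on earlier answers. Such a protocol spends two resources, users and rounds. We study how one can be exchanged for the other.

Joseph, Mao, and Roth [JMR20] approached this question through two-party communication. Given a problem in which Alice holds $x$ and Bob holds $y$, they hand each user one of the two inputs at random. For $\varepsilon=O(1)$, they proved that the number of users needed is the communication complexity divided by $\varepsilon^2$, up to constant factors.

As they point out, this equivalence loses track of rounds in both directions. They therefore gave a second reduction, which preserves rounds but goes only one way and spends about $e^\varepsilon$ bits per user. Applied to pointer chasing, it separates $k$ rounds from $k+1$ exponentially.

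Two questions remain. Does the equivalence hold round by round, and at which privacy levels? And beyond a single exponential drop, how can the number of users depend on the number of rounds?

### 1.1 Our Contributions

Write $\mathrm{CC}^r$ for $r$-round communication complexity and $\mathrm{SC}^{\varepsilon,r}$ for $r$-round sequentially interactive sample complexity. The informal statements below suppress an arbitrarily small constant change in the error probability.

**Theorem 1.1** (Informal version of Theorem 3.9). *For every two-party problem, every $\varepsilon>0$, and every $r\ge1$,*
$$\mathrm{SC}^{\varepsilon,r}=\Theta\left(\min_{0\le s\le r}\left[\frac{\mathrm{CC}^s}{\min\{\varepsilon,\varepsilon^2\}}+s\log\frac{2r}{r-s+1}\right]\right).$$
*For $\varepsilon\le1$ this simplifies to $\mathrm{SC}^{\varepsilon,r}=\Theta(\mathrm{CC}^r/\varepsilon^2)$. The constants do not depend on the problem, on $\varepsilon$, or on $r$.*

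The second term has a simple source. However large $\varepsilon$ is, a round with $m$ users contains no copy of Alice's input with probability $2^{-m}$. We show that any protocol which survives enough such rounds yields a two-party protocol with fewer rounds. For large $\varepsilon$ this term can dominate.

**Theorem 1.2** (Informal version of Corollary 4.2). *For every $k\ge2$ there is a problem with $\mathrm{CC}^r=\Theta(k\log k)$ for all $r\ge k$ such that, at $\varepsilon=\log k$, the sample complexity is $\Theta(k)$ with $2k$ rounds but $\Theta(k\log k)$ with $k$ rounds.*

We next characterize the possible trade-offs.

**Theorem 1.3** (Informal version of Theorems 4.4 and 5.2). *Fix $\varepsilon$. The $r$-round sample complexities $c_1\ge c_2\ge\cdots$ of any statistical problem satisfy*
$$c_r=\Omega\left(\min\left\{c_s,\ s\log\left(2+\frac{c_s}{\min\{r-s,s\}}\right)\right\}\right)\qquad\text{for all }s<r.$$
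*Conversely, for every nonincreasing sequence $c_r\ge 1$ satisfying this inequality, there is a single two-party problem with $\mathrm{SC}^{\varepsilon,r}=\Theta(c_r/\varepsilon^2)$ for all $r$ and all $\varepsilon\le1$.*

For example, at $\varepsilon=1$, *any* nonincreasing list of $k$ numbers between $k\log(2+N)$ and $N$ gives, up to constant factors, the sample complexities of one problem with $1,\dots,k$ rounds. The theorem also shows that the special two-point distributions of [JMR20] already exhibit every trade-off that general distributions do.

### 1.2 Related Work

The closest work is [JMR20]. Our Theorem 1.1 contains their equivalence (their Theorem 1.1) and sharpens their round-preserving reduction (their Theorem 5.1).

Mao, Yang, and Zhang [MYZ24] improved the communication lower bound for $k$-step pointer chasing on $\ell$ vertices. Through that reduction they obtained a bound of $\Omega((\ell/k+k)/e^\varepsilon)$ users for $k-1$ rounds. Our reduction replaces $e^\varepsilon$ by $\min\{\varepsilon,\varepsilon^2\}$ in any bound obtained this way. This scale also appears in the information bounds of Duchi and Rogers [DR19].

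Separations between one round and many are known for learning problems [KLNRS11, DF19, DF20]. Round hierarchies in communication go back to Papadimitriou and Sipser [PS84] and Nisan and Wigderson [NW93]. We know of no earlier characterization of whole trade-off curves in either model.

One direction of our equivalence is an interactive coding theorem [Sch96]. Efremenko, Haramaty, and Kalai [EHK20] handle adversarial noise with a constant-factor increase in both rounds and communication. We face random noise with feedback, but may not add any round.

Our proofs use several known ideas.

- Skipping a round by answering every possible message is folklore.
- Backtracking after errors comes from [Ber64, FRPU94].
- Lemma 3.4 uses the Poisson representation of Li and El Gamal [LE18], which [LCÖL24] adapted to private mechanisms.
- The unlimited-round case of Lemma 3.5 is due to [JMR20], via Braverman and Mao [BM15]. We include a short direct proof.
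- Lemma 4.1 uses the density-restoring partition of Göös, Pitassi, and Watson [GPW17], which [MYZ24] applied to pointer chasing.
- Rejection sampling from a dummy input, used in Lemma 5.1, comes from [KLNRS11, BS15].

### 1.3 Organization

Section 2 fixes the models and Section 3 proves the equivalence. Section 4 constructs the examples for Theorems 1.2 and 1.3. Section 5 shows that no other trade-offs occur.

## 2 Preliminaries

Logarithms are base 2. We fix a constant $\eta\in(0,1)$, and hidden constants depend only on $\eta$ unless we say otherwise. One protocol *simulates* another *with error $\eta$* if, on every input, their outputs are within total variation distance $\eta$. We write
$$I=\min\{\varepsilon,\varepsilon^2\},\qquad \mathrm{pen}(s,r)=s\log\frac{2r}{r-s+1}\quad(0\le s\le r).$$
The penalty $\mathrm{pen}(s,r)$ is increasing in $s$ and nonincreasing in $r$.

### 2.1 Two-party Setting

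A two-party problem is a finite relation $\mathcal R\subseteq\mathcal X\times\mathcal Y\times\mathcal Z$. Alice holds $x$, Bob holds $y$, and an output $z$ is correct if $(x,y,z)\in\mathcal R$.

**Definition 2.1.** In each *round* of a two-party protocol, the public coins and the transcript so far determine two lengths. Alice and Bob then simultaneously send messages of those lengths. The output is a function of the coins and the transcript, and the *cost* is the worst-case total length. $\mathrm{CC}^r_\gamma(\mathcal R)$ is the least cost of a protocol with at most $r$ rounds and error at most $\gamma$ on every input. It is $\infty$ if there is no such protocol.

These are the protocols that the round-preserving reduction of [JMR20] produces. Empty rounds can be added or deleted, so a protocol of cost $C$ needs at most $C$ rounds.

### 2.2 Differential Privacy

**Definition 2.2.** An *$\varepsilon$-randomizer* $R$ maps a data point to a random element of a finite set, with $R(z\mid d)\le e^\varepsilon R(z\mid d')$ for all $z,d,d'$. In each round of a *private protocol*, the public coins and the transcript determine a set of fresh users and an $\varepsilon$-randomizer for each. These users publish their outputs simultaneously. The final output is a function of the coins and the transcript.

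All our private protocols are thus sequentially interactive. We count users in the worst case. A protocol with $n$ users needs at most $n$ rounds.

Fix a dummy data point $d_0$. For a randomizer $R$ and a fixed or random data point $d$, let $\rho(z)=\mathbb E_d[R(z\mid d)]/R(z\mid d_0)$. When $z\sim R(\cdot\mid d_0)$, this ratio has mean 1 and lies in $[e^{-\varepsilon},e^\varepsilon]$. Hence
$$\mathbb E\rho^2\le\min\{e^\varepsilon,\,1+(e^\varepsilon-1)^2\}\le e^{3I},\qquad\text{and}\qquad\mathbb E\rho^4\le1+O(\varepsilon^2)\ \text{ if }\varepsilon\le1.\tag{1}$$

### 2.3 Multi-party Setting

**Definition 2.3.** A *statistical problem* $\mathcal P$ is a family of distributions, each with a set of correct outputs. Users hold independent samples from one of these distributions. $\mathrm{SC}^{\varepsilon,r}_\gamma(\mathcal P)$ is the least number of users in a private protocol with at most $r$ rounds and error at most $\gamma$ on every distribution in the family.

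As in [JMR20], we regard a relation $\mathcal R$ as a statistical problem. Each user independently holds $x$ or $y$, with probability $1/2$ each, and knows which. We call her an *Alice user* or a *Bob user* accordingly.

## 3 A Round-Preserving Equivalence

Both directions of the equivalence meet the same difficulty. A simulated round sometimes goes wrong, because a compressed message is too long or a noisy message is misread. Making all $r$ rounds reliable would lose a factor $\log r$, and repairing a failure takes extra rounds.

We therefore first create spare rounds. If a typical round carries $\mu$ bits, we can afford to remove a $2^{-O(\mu)}$ fraction of the rounds. We can also afford to make failures rarer than that.

### 3.1 Creating Spare Rounds

We work in a model that allows occasional long messages.

**Definition 3.1.** An *elastic protocol* with budget $C$ is a two-party protocol whose messages are arbitrary positive integers. Before round $t$, the coins and transcript determine a number $\lambda_t\ge0$, and $\sum_t\lambda_t\le C$ always holds. On every input, each message $J$ of round $t$ satisfies $\mathbb E[J2^{-\lambda_t}]\le1$.

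An ordinary protocol of cost $C$ is elastic with budget $C$. By Markov's and Jensen's inequalities,
$$\Pr[J>2^{\lambda_t+u}]\le2^{-u},\qquad\mathbb E\sum_{\text{messages }J}\log J\le2C.\tag{2}$$

Group the first $W\lfloor r/W\rfloor$ rounds into consecutive *windows* of $W$ rounds. A *shortcut* for a window is an ordinary $(W-1)$-round protocol that starts from the transcript preceding the window and uses the same coins. It outputs either the true transcript of the window or "fail".

**Lemma 3.2.** *Consider an $r$-round elastic protocol with budget $C$. Let $1\le\mu\le C/r$ and $2\le W\le2^{K\mu}$, where $K$ is a constant. Suppose every window has a shortcut of cost at most $2^{K\mu}C/r$, and on every input the expected fraction of shortcuts that fail is at most $\eta/8$. Then the protocol can be simulated with error $\eta$ by an ordinary protocol of cost $O(C)$ with $s\le r$ rounds, where $\mathrm{pen}(s,r)=O(r\mu)$.*

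*Proof.* Set
$$K'=2K+\log(64/\eta),\qquad j=\lfloor r2^{-K'\mu}\rfloor,\qquad s=r-j,\qquad u=\lceil K'\mu+\log(16/\eta)\rceil.$$
Then $\mathrm{pen}(s,r)\le r(K'\mu+1)$.

To carry out elastic round $t$, each party sends the binary digits of $J-1$ in packets of $\lceil\lambda_t\rceil+u$ digits and a continuation flag. Each sends one packet per round until both are done. By (2), a message needs at least $i$ extra packets with probability at most $2^{-iu}$. The expected total number of extra rounds is therefore at most $4r2^{-u}\le\eta(j+1)/4$. So there are at most $j$ extra rounds, except with probability $\eta/4$.

An elastic round with messages $J,J'$ takes $O(\lambda_t+u+\log J+\log J')$ bits. By (2), the expected total is $O(C+ru)=O(C)$.

Using fresh public coins, select each window independently with probability $2^{-K\mu}$. In a selected window, run the shortcut alongside the packets. If it succeeds, move on to the next window, which saves at least one round. The shortcuts cost at most $C$ in expectation.

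We claim that at least $2j$ rounds are saved, except with probability $\eta/2$. This is trivial if $j=0$. Otherwise $r\ge2^{K'\mu}\ge W$, so there are at least $r/(2W)$ windows. Except with probability $\eta/4$, at least half of their shortcuts would succeed. Condition on such an execution. The number of selected successful shortcuts is binomial with mean
$$\nu\ge r2^{-2K\mu}/4\ge16j/\eta.$$
By Chebyshev's inequality it is at least $\nu/2\ge2j$, except with probability $4/\nu\le\eta/4$.

The simulation thus ends within $r+j-2j=s$ rounds with probability at least $1-3\eta/4$. Abort if it would exceed $s$ rounds, or $4/\eta$ times our bound on its expected cost. ∎

Our first shortcut applies to every protocol.

**Lemma 3.3.** *An $r$-round elastic protocol with budget $C\ge r$ can be simulated with error $\eta$ by an ordinary protocol of cost $O(C)$ with $s\le r$ rounds, where $\mathrm{pen}(s,r)=O(C)$. The same holds for every ordinary $r$-round protocol of cost $C$, even if $C<r$.*

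*Proof.* Take $\mu=C/r$, $W=2$, and $\beta=\lceil48\mu/\eta\rceil$. In the shortcut, each party sends its first message of the window. It also sends a table of its second messages, one for each value in $[2^\beta]$ that the other party's first message might take. Any entry above $2^\beta$ is replaced by a null symbol.

This costs $2^{O(\mu)}$ bits, and it fails only if one of the window's four messages exceeds $2^\beta$. By (2), the expected number of failures is at most $2C/\beta\le\eta r/24$. If there are any windows, there are at least $r/3$, so Lemma 3.2 applies.

For an ordinary protocol with $0<C<r$, first reduce the number of rounds to $C$, and use $\mathrm{pen}(s,r)\le\mathrm{pen}(s,C)$. If $C=0$, take $s=0$. ∎

### 3.2 From Private Protocols to Two-party Protocols

Throughout this subsection, $\mathcal A$ is an $r$-round private protocol with $n$ users for a two-party problem.

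**Lemma 3.4.** *$\mathcal A$ can be simulated exactly by an $r$-round elastic protocol with $\lambda_t=1+5Im_t$, where $m_t$ is the number of users in round $t$. Public coins decide which users are Alice users. In a round with no Alice user, Alice's message is 1.*

*Proof.* Assign each user to Alice or Bob by a fair public coin. In round $t$, let $P$ be the joint law of the outputs of Alice's users. Let $Q$ be their joint law if they all held $d_0$, and put $L=P/Q$. The law $Q$ is public, and Alice knows $L$.

Fresh public coins supply independent samples $Z_1,Z_2,\dots\sim Q$ and the arrival times $T_1<T_2<\cdots$ of a rate-one Poisson process. Alice sends $J=\arg\min_iT_i/L(Z_i)$, and $Z_J$ is entered in the simulated transcript. Bob does the same with independent coins. If Alice has no users, then $L=1$ and $J=1$.

The points $(Z_i,T_i/L(Z_i))$ form a Poisson process of intensity $P\times\text{Lebesgue}$. So $Z_J\sim P$, and $S=T_J/L(Z_J)$ is an independent exponential variable of mean 1. Given $(Z_J,S)$, the other points $(Z_i,T_i)$ form a Poisson process of intensity at most $Q\times\text{Lebesgue}$. The expected number of them that arrive before $T_J$ is thus at most $SL(Z_J)$. By (1), conditionally on the past,
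$$\mathbb EJ\le1+\mathbb E_PL=1+\mathbb E_QL^2\le1+e^{3Im_t}\le2^{\lambda_t}.\qquad∎$$

**Lemma 3.5.** *If $\varepsilon\le1$, then $\mathcal A$ can be simulated with error $\eta$ by an $r$-round two-party protocol of cost $O(\varepsilon^2n)$.*

*Proof.* Suppose first that $\varepsilon^2n\le\eta^2/3$. Compare the transcript with the one produced when all users hold $d_0$. Applying (1) user by user, their $\chi^2$-divergence is at most $e^{\eta^2}-1\le2\eta^2$. So no communication is needed. From now on assume $\varepsilon^2n>\eta^2/3$.

We first give a simulation that ignores rounds. Assign users to the parties by public coins, and process them in blocks of $\lfloor1/\varepsilon^2\rfloor$ consecutive users. Given the past, a block has outcome $z$ with probability
$$P(z)=Q(z)L_A(z)L_B(z).$$
Here $Q$ is the law when all users hold $d_0$, and $L_A,L_B$ are the products of the ratios $\rho$ over Alice's users and over Bob's. By (1), $\mathbb E_QL_A^4$ and $\mathbb E_QL_B^4$ are $O(1)$.

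Publicly draw a Poisson process of points $(z,a,b)$ with intensity $Q\times\text{Lebesgue on }[0,\infty)^2$, and rank the points by increasing $\max\{a,b\}$. Call a point *accepted* if $a<L_A(z)$ and $b<L_B(z)$. The number of accepted points is Poisson with mean 1. If there are any, the $z$-value of a uniformly random one has law $P$. If there are none, the parties draw a new process.

To find the accepted points, Alice announces in unary the largest rank $N_A$ of a point with $\max\{a,b\}<L_A(z)$, or 0 if there is none. Bob announces the analogous $N_B$. Every accepted point has rank at most $\max\{N_A,N_B\}$, so the parties finish by exchanging one bit each for every point up to that rank.

Bound $N_A$ by the sum of the ranks of all points with $\max\{a,b\}<L_A(z)$. The Mecke formula for Poisson processes then gives
$$\mathbb EN_A\le\mathbb E_{z\sim Q}\int_{[0,L_A(z)]^2}\big(1+\max\{a,b\}^2\big)\,da\,db\le\mathbb E_Q[L_A^2+L_A^4]=O(1).$$
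The same holds for $N_B$, so each block takes $O(1)$ bits in expectation. By Markov's inequality we obtain a simulation with error $\eta$ and cost at most $K_1\varepsilon^2n$, for a constant $K_1$.

If $r\ge K_1\varepsilon^2n$, this simulation has at most $r$ rounds. Otherwise Lemma 3.4 gives an elastic protocol with budget $r+5\varepsilon^2n=O(\varepsilon^2n)$, and we apply Lemma 3.3. ∎

The next lemma is the lower bound behind the penalty term. Note that its bound on the penalty does not grow with $\varepsilon$.

**Lemma 3.6.** *If $\varepsilon\ge1$, then $\mathcal A$ can be simulated with error $\eta$ by a two-party protocol of cost $O(\varepsilon n)$ with $s\le r$ rounds, where $\mathrm{pen}(s,r)=O(n)$.*

*Proof.* We may assume $1\le r\le n$. Take the elastic protocol of Lemma 3.4, with budget $C=6\varepsilon n$. Set
$$\mu=n/r,\quad K_0=\lceil96/\eta\rceil,\quad m=\lceil K_0\mu\rceil,\quad W=4K_02^m,\quad\beta=\lceil1+2\varepsilon mW+\log(K_0W)\rceil.$$
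Call a round *Bob-only* if it has no Alice user. Call a window *good* if

1. it has at most $mW/4$ users,
2. all its messages are at most $2^\beta$, and
3. it contains a Bob-only round of each parity.

*Most windows are good.* If there are any windows, there are at least $r/(2W)$. At most $4n/(mW)$ violate condition 1, which is a fraction at most $8/K_0$. By (2) and a union bound over $2W$ messages, a window satisfies condition 1 but not condition 2 with probability at most $2/K_0$.

Under condition 1, at least $W/4$ rounds of each parity have at most $m$ users. A round with at most $m$ users is Bob-only with probability at least $2^{-m}$, conditionally on the past. So condition 1 holds without condition 3 with probability at most $2(1-2^{-m})^{W/4}\le2/K_0$. The expected fraction of windows that are not good is therefore at most $12/K_0\le\eta/8$.

*The shortcut.* In each of $W-1$ steps, each party sends $W$ fields of $\beta+1$ bits. Field $t$ holds the party's message for round $t$ of the window, provided the party can already compute it and it is at most $2^\beta$. Otherwise the field is null. The cost is $O(W^2\beta)=\varepsilon2^{O(\mu)}\le2^{O(\mu)}C/r$.

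Consider a good window, with messages $A_t,B_t$ for $1\le t\le W$. Each step makes at least one more round public, so rounds $1,\dots,i$ are public after step $i$. Take Bob-only rounds $t<t'$ with $t'-t$ odd.

- By step $t$, Bob knows that $A_t=1$, so he sends both $B_t$ and $B_{t+1}$.
- By step $t+1$, Alice knows $B_{t+1}$, so she sends both $A_{t+1}$ and $A_{t+2}$.
- Inductively, Bob sends $B_{i+1}$ by step $i$ whenever $i\ge t$ and $i-t$ is even.

In particular he sends $B_{t'}$ by step $t'-1$. All earlier rounds are then public, so everyone also knows that $A_{t'}=1$. Round $t'$ is therefore public one step early, and so is every later round of the window. The shortcut succeeds, and Lemma 3.2 applies with $r\mu=n$. ∎

### 3.3 From Two-party Protocols to Private Protocols

We start by transmitting a single message.

**Lemma 3.7.** *Let $p\le1/2$. In one round with $O\big(\lambda/I+\log(1/p)/\min\{1,\varepsilon^2\}\big)$ users, the analyst can learn a word $w\in\{0,1\}^\lambda$ determined by Alice's input, with error probability at most $p$. The same holds for Bob.*

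*Proof.* Give each of $m$ users an independent public random function $h_i\colon\{0,1\}^\lambda\to[q]$. An Alice user takes the symbol $h_i(w)$, and a Bob user takes a uniformly random symbol. Each applies randomized response: she reports her own symbol with $e^\varepsilon$ times the probability of any other symbol. The analyst outputs the word $w'$ for which the most reports equal $h_i(w')$. For $w'\ne w$, reports match independently with probability $1/q$.

If $\varepsilon<16$, take $q=2$. A report matches $w$ with probability $\frac12+\frac14\tanh(\varepsilon/2)$. By Hoeffding's inequality and a union bound, the error is at most $2^\lambda e^{-\Omega(m\min\{1,\varepsilon^2\})}$.

If $\varepsilon\ge16$, take $q=\lfloor e^\varepsilon\rfloor$. A report matches $w$ with probability at least $1/4$, so $w$ has at least $m/8$ matches except with probability $e^{-m/32}$. Any given other word has that many with probability at most $2^mq^{-m/8}\le e^{-\varepsilon m/16}$. A union bound finishes the proof. ∎

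We now use spare rounds to backtrack after errors. A misread message may lead to a part of the protocol that calls for very long messages, where the analyst would waste many users. We prevent this by placing a few empty rounds before each long one.

**Lemma 3.8.** *Let $s\le r$. An $s$-round two-party protocol of cost $C$ can be simulated with error $\eta$ by an $r$-round private protocol with $O\big(C/I+\mathrm{pen}(s,r)/\min\{1,\varepsilon^2\}\big)$ users.*

*Proof.* We may assume $s,C\ge1$. Fix the inputs and the coins of the two-party protocol, and set
$$j=r-s,\qquad M=\frac{8r}{\eta(j+1)},\qquad p=\frac1{8M},\qquad b=\frac Cs.$$
Then $M\ge8/\eta$ and $s\log M=O(\mathrm{pen}(s,r))$.

*The tree.* View the protocol as a tree, padded so that every root-to-leaf path has exactly $s$ internal nodes. Call these nodes *real*, and let $\ell(v)$ be the total length of the two messages at $v$.

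Above each real node $v$, insert a chain of $\delta(v)$ *dummy* nodes, each with one child and length 0. Here $\delta(v)$ is the least integer $\delta\ge0$ with $\ell(v)<bM^{\delta+1}$. Since $M^\delta\ge\delta M$, we have $\delta(v)\le\ell(v)/(bM)$. The new tree has two properties.

- The *true path*, which the protocol follows on the given inputs, has length $S$ with $s\le S\le s+s/M$.
- A node $v$ at distance $h\ge1$ from the true path has $\ell(v)<bM^h$. Indeed, if $v$ is real then its whole dummy chain lies off the true path, so $\delta(v)\le h-1$.

*The walk.* The analyst starts at the root and takes one step per round. At node $v$, a party's word is "back" if one of its messages on the path to $v$ differs from what it would have sent. Otherwise its word is its message at $v$. By Lemma 3.7, the analyst learns both words, with total error probability at most $p$, from
$$O\big(\ell(v)/I+\log M/\min\{1,\varepsilon^2\}\big)\tag{3}$$
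users. If either decoded word is "back", the analyst moves to the parent (or stays at the root). Otherwise the analyst moves to the indicated child. The protocol stops at the first leaf it reaches. For the analysis, let the walk continue at wrong leaves, staying put unless it decodes "back".

Let $\Phi$ be the tree distance to the true leaf. Given any past, a step decreases $\Phi$ by 1 with probability at least $1-p$, and it never increases $\Phi$ by more than 1. So $((1-p)/p)^\Phi$ is a supermartingale. Hence, from any time on, $\Phi$ ever rises by $h$ with probability at most $(p/(1-p))^h\le(2p)^h$.

It follows that $\Phi$ ever returns to its present value with probability at most $p+(1-p)\cdot\frac p{1-p}=2p$. From any time on, the walk therefore spends at most 2 expected steps at each value of $\Phi$.

*Correctness.* A wrong leaf that branches off at the $h$-th last real node of the true path is at distance at least $h$ from that node. So the walk reaches a wrong leaf with probability at most $\sum_{h\ge1}(2p)^h\le4p\le\eta/16$.

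*Rounds.* The time $T\ge S$ to reach the true leaf satisfies $\mathbb ET\le S/(1-2p)$. Thus
$$\mathbb E[T-s]\le s/M+4pS\le2s/M\le\eta(j+1)/4,$$
and $T>r$ with probability at most $\eta/4$.

*Users.* Each node of the true path is visited at most twice in expectation. Now fix one of its $s$ real nodes. The nodes that branch off there and lie at distance $h$ share one value of $\Phi$, so together they receive at most $2(2p)^h$ expected visits. Their lengths are below $bM^h$, and $2pM=1/4$. Summing (3), the expected number of users is
$$O\big(C/I+s\log M/\min\{1,\varepsilon^2\}\big).$$
Abort if the protocol would exceed $r$ rounds or $2/\eta$ times this bound. ∎

### 3.4 Equivalence

**Theorem 3.9.** *For a relation $\mathcal R$, $\varepsilon>0$, and $r\ge1$, let*
$$F_\gamma=\min_{0\le s\le r}\left[\mathrm{CC}^s_\gamma(\mathcal R)/I+\mathrm{pen}(s,r)\right].$$
*Then for every $\gamma\ge0$,*
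$$F_{\gamma+\eta}=O\big(\mathrm{SC}^{\varepsilon,r}_\gamma(\mathcal R)\big)\qquad\text{and}\qquad\mathrm{SC}^{\varepsilon,r}_{\gamma+\eta}(\mathcal R)=O(F_\gamma).$$
*If $\varepsilon\le1$, both bounds also hold when $F_\gamma$ is redefined as $\mathrm{CC}^r_\gamma(\mathcal R)/\varepsilon^2$. The constants depend only on $\eta$.*

*Proof.* For $\varepsilon\ge1$, the two bounds are Lemmas 3.6 and 3.8.

Let $\varepsilon\le1$. Lemma 3.5 gives $\mathrm{CC}^r_{\gamma+\eta}=O(\varepsilon^2\,\mathrm{SC}^{\varepsilon,r}_\gamma)$. Lemma 3.3 gives an $s\le r$ with
$$\mathrm{CC}^s_{\gamma+\eta}+\mathrm{pen}(s,r)=O(\mathrm{CC}^r_\gamma).$$
Hence $F_{\gamma+\eta}=O(\mathrm{CC}^r_\gamma/\varepsilon^2)$, and by Lemma 3.8, $\mathrm{SC}^{\varepsilon,r}_{\gamma+2\eta}=O(\mathrm{CC}^r_\gamma/\varepsilon^2)$. Finally, $\mathrm{CC}^r_\gamma/\varepsilon^2\le F_\gamma$ by definition. Combining these bounds and halving $\eta$ proves the theorem. ∎

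## 4 Realizing Every Admissible Trade-off

### 4.1 The Pointer Menu Problem

We need a problem that costs about $N$ bits with any number of rounds up to $s$, and is as cheap as possible with every larger number. The best use of $j$ extra rounds depends on $j$, so we let the players choose among several tasks.

For integers $1\le s\le N$, the *pointer menu problem* $\mathcal M(s,N)$ has the following inputs.

- Alice holds a string of $100N$ bits.
- For each $j\in[s]$ there is a complete $2^{b_j}$-ary tree $\mathcal T_j$ with $s+j$ levels of internal nodes, where $b_j=2\lceil\log(100N/j)\rceil$. Each internal node carries a pointer to one of its children. Alice holds the pointers on odd levels and Bob holds those on even levels.

The pointers of each tree define a *true path* from its root to a leaf. A correct output is either Alice's string, or an index $j$ together with the leaf of the true path in $\mathcal T_j$.

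One round and $100N$ bits suffice. For each $j\in[s]$, so do $s+j$ rounds and
$$(s+j)b_j=O\big(s\log(2+N/j)\big)\tag{4}$$
bits.

**Lemma 4.1.** *On uniformly random inputs, every $s$-round protocol of cost at most $N$ solves $\mathcal M(s,N)$ with probability at most $1/4$.*

*Proof.* We may assume the protocol is deterministic. Regard each pointer, and Alice's whole string, as one *coordinate*. For a set $U$ of coordinates, let $b(U)$ be their total length in bits.

As the protocol runs, we reveal extra information and declare some coordinates *fixed*. The others are *free*. After each round, the inputs will be uniform on a product set given everything revealed. Fixed coordinates will be constant on this set. Each party's factor will be *dense*, meaning that every assignment to a set $U$ of its free coordinates has probability at most $2^{-b(U)/2}$. Initially nothing is fixed.

*Restoring density.* After a party speaks, let $E$ be the set of its inputs that remain possible. Partition $E$ by repeating the following step on the part $E'$ not yet covered. Choose a maximal set $U$ of free coordinates, possibly empty, for which some assignment has probability at least $2^{-b(U)/2}$ in $E'$. Split off the inputs of $E'$ with that assignment, and declare $U$ fixed on this part. By maximality, the part is dense. We reveal which part contains the party's input.

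Define a party's *deficiency* as the total length of its free coordinates minus the logarithm of the size of its set. It starts at 0 and is never negative. A message raises its expectation by at most the message's length. Passing from $E$ to the part split off from $E'$ changes it by at most
$$\log(|E|/|E'|)-b(U)/2.$$
The first term has expectation at most $\int_0^1\log(1/t)\,dt<3/2$.

Let $H$ be the total length of the coordinates that are fixed at the end. Summing over the $2s$ messages gives $0\le N+3s-\mathbb EH/2$, so $\mathbb EH\le8N$.

*Early nodes.* Call a node *early* if, at the start of the round in which it becomes fixed, some ancestor owned by the other party is still free.

Condition on the state at the start of a round. The nodes of Alice that become fixed in this round depend only on her input. Bob's input is independent of hers and dense. An early node of Alice in $\mathcal T_j$ is on the true path only if one particular free pointer of Bob takes one particular value. This has probability at most $2^{-b_j/2}$. The same holds with the parties exchanged. Therefore
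$$G=\sum_j2^{b_j/2}\cdot\#\{\text{early nodes on the true path of }\mathcal T_j\}$$
satisfies $\mathbb EG\le\mathbb E[\text{number of fixed nodes}]\le8N$.

Suppose all internal nodes $v_1,\dots,v_{s+j}$ on the true path of $\mathcal T_j$ become fixed, in rounds $\tau_1,\dots,\tau_{s+j}\in[s]$. Call $i$ a *record* if $\tau_i>\tau_{i'}$ for all $i'<i$. There are at most $s$ records, and $i=1$ is one of them.

If $v_i$ is not early, then $\tau_i>\tau_{i'}$ for all $i'<i$ of the opposite parity. So if neither $v_i$ nor $v_{i-1}$ is early, $i$ is a record. There are at least $j$ non-records, so at least $j/2$ nodes on the path are early. This gives $G\ge(j/2)(100N/j)=50N$.

*Conclusion.* The final state determines the output. If the output asserts the value of a free coordinate, then by density it is correct with probability at most $1/100$. Otherwise, a correct output requires that Alice's string is fixed, so that $H\ge100N$, or that a whole true path is fixed, so that $G\ge50N$. By Markov's inequality, the success probability is at most $0.01+0.08+0.16=1/4$. ∎

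### 4.2 The Penalty Can Dominate

**Corollary 4.2.** *Let $k\ge2$ and $\varepsilon=\log k$. Let $\mathcal R$ be the problem of finding the true leaf of the tree $\mathcal T_1$ in $\mathcal M(k-1,k^3)$. Then for all $j\ge0$,*
$$\mathrm{CC}^{k+j}_{1/3}(\mathcal R)=\Theta(k\log k),\qquad\mathrm{SC}^{\varepsilon,k+j}_{1/3}(\mathcal R)=\Theta\left(k\log\left(2+\frac k{j+1}\right)\right).$$

*Proof.* Let $\gamma\le1/2$. Following the pointers takes $k$ rounds and $kb_1=\Theta(k\log k)$ bits. On uniform inputs the true leaf is uniform among $2^{kb_1}$ leaves, and a deterministic protocol of cost $C$ has at most $2^C$ outputs. So $\mathrm{CC}^s_\gamma=\Theta(k\log k)$ for all $s\ge k$.

For $s<k$, Lemma 4.1 gives $\mathrm{CC}^s_\gamma>k^3$. Hence $F_\gamma=\Theta(k+\mathrm{pen}(k,k+j))$, and Theorem 3.9 applies. ∎

### 4.3 The General Construction

**Definition 4.3.** Let $0<\kappa\le1$. A sequence $c_1\ge c_2\ge\cdots\ge1$ is *$\kappa$-admissible* if for all $1\le s<r$,
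$$c_r\ge\kappa\cdot\min\left\{c_s,\ s\log\left(2+\frac{c_s}{\min\{r-s,s\}}\right)\right\}.$$

**Theorem 4.4.** *For every $\kappa$-admissible sequence there is a relation $\mathcal R$ such that, for all $r\ge1$,*
$$c_r\le\mathrm{CC}^r_{1/2}(\mathcal R)\le\mathrm{CC}^r_0(\mathcal R)=O(c_r/\kappa^2).$$
*Consequently $\mathrm{SC}^{\varepsilon,r}_\gamma(\mathcal R)=\Theta(c_r/\varepsilon^2)$ for all $r\ge1$, $\varepsilon\le1$, and $\gamma\in(0,1/2)$, with constants depending only on $\kappa$ and $\gamma$.*

*Proof.* Let $c=\inf_rc_r$. Both players receive an index $s\in\{0,1,\dots,\lfloor c/\kappa\rfloor\}$ and an instance of the corresponding component. If their indices differ, every output is correct.

- In component 0, they must output a string of $\lceil c/\kappa\rceil+2$ bits held by Alice.
- Component $s\ge1$ is $\mathcal M(s,N_s)$, where $N_s=\lceil c_s/\kappa\rceil\ge s$.

*Lower bound.* If $r\le c/\kappa$, apply Lemma 4.1 to component $r$. Suppose $r>c/\kappa$. Admissibility for the pairs $r<r'$, as $r'\to\infty$, gives $c\ge\kappa\min\{c_r,r\}$. Since $\kappa r>c$, it follows that $c_r\le c/\kappa$. Component 0 requires more than $c/\kappa$ bits, by counting outputs.

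*Upper bound.* If $s=0$ or $s\ge r$, Alice sends her string, which costs $O(c_r/\kappa)$ bits. If $1\le s<r$, let $j=\min\{r-s,s\}$. The players either send the string or follow $\mathcal T_j$, whichever is cheaper. By (4) and admissibility, this costs
$$O\big(\min\{N_s,\ s\log(2+N_s/j)\}\big)=O(c_r/\kappa^2).$$
Alice also announces $s$ in the first round. The first-round messages are padded to a common length $O(c_r/\kappa^2)$, so the transcript determines all lengths.

The statement about sample complexity follows from Theorem 3.9. ∎

For a fixed $\varepsilon>1$, the same relation has sample complexity $\Theta(c_r)$, with constants that also depend on $\varepsilon$. The upper bound is inherited from $\varepsilon=1$, and the lower bound comes from Theorem 3.9.

## 5 Ruling Out All Other Trade-offs

We now show that admissibility is necessary for arbitrary statistical problems. In this section, hidden constants depend on both $\varepsilon$ and $\eta$.

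**Lemma 5.1.** *Let $1\le s<r$ and $n\ge s$. Every $r$-round private protocol with $n$ users can be simulated with error $\eta$, on every data distribution, by an $s$-round private protocol with $n+\min\{r-s,s\}\cdot2^{O(n/s)}$ users.*

*Proof.* Fix the protocol's public coins and let $m=\lceil8n/s\rceil$. Given the transcript so far, the *continuation* consists of the outputs of as many further whole rounds as use at most $m$ users in total. Let $P$ be its true law and $Q$ its law when all users hold $d_0$.

*Sampling a continuation in one round.* The analyst draws a candidate $z\sim Q$. For each output $z_i$ in it, produced by a randomizer $R_i$, a fresh user with data $d$ sends a bit with mean
$$\frac{R_i(z_i\mid d)}{2e^\varepsilon R_i(z_i\mid d_0)}.$$
These means are at most $1/2$ and vary with $d$ by a factor of at most $e^\varepsilon$, so the bit is the output of an $\varepsilon$-randomizer. If the candidate has fewer than $m$ outputs, the analyst pads with coins of mean $1/(2e^\varepsilon)$.

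The candidate is accepted if all $m$ bits equal 1. Given $z$, this has probability $(2e^\varepsilon)^{-m}P(z)/Q(z)$. So a candidate is accepted with probability exactly $(2e^\varepsilon)^{-m}$, and an accepted candidate has law exactly $P$.

An *attempt* tests $\lceil(2e^\varepsilon)^m\ln(4/\eta)\rceil$ candidates in parallel. It *succeeds* if one is accepted, which has probability at least $1-\eta/4$. At the same time, the analyst runs the next round of the original protocol. If that round has at most $m$ users and the attempt succeeds, the analyst discards the round and adopts the first accepted candidate. Otherwise the analyst keeps the round.

An attempt uses $2^{O(m)}$ additional users. The simulated execution has the correct law, and it is independent of which attempts succeed.

Let $K_2=56/\eta$. There are two cases.

*Case 1: $K_2(r-s)>r$.* Make an attempt in each of $s$ steps. Since $s\le K_2\min\{r-s,s\}$, the number of users is as claimed.

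Suppose the original protocol is unfinished after $s$ steps. Then the rounds covered by each successful step, together with the round that follows them, contain more than $m$ users. No round is counted more than twice, so at most $2n/m\le s/4$ attempts succeeded. By Markov's inequality, this has probability at most $\eta/3$.

*Case 2: $K_2(r-s)\le r$.* Let $j=r-s$, so that $j\le s$. Pad the protocol to exactly $r$ rounds and group these into consecutive pairs. At the start of each pair, make an attempt with probability $K_2j/r$, cutting continuations off at the end of the pair.

At least $\lfloor r/2\rfloor-n/m\ge r/5$ pairs contain at most $m$ users, and a successful attempt at such a pair saves a round. Given the execution, the number of saved rounds is binomial with mean at least $K_2j/7=8j/\eta$. By Chebyshev's inequality it is at least $j$, except with probability $\eta/2$. By Markov's inequality there are at most $2K_2j/\eta$ attempts, except with probability $\eta/2$. Abort before exceeding $s$ rounds or this many attempts. ∎

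**Theorem 5.2.** *For all $\varepsilon$ and $\eta$ there is a $\kappa>0$ such that the following holds. For every statistical problem $\mathcal P$, every $\gamma\ge0$, and all $1\le s<r$, the numbers $n=\mathrm{SC}^{\varepsilon,r}_\gamma(\mathcal P)$ and $n'=\mathrm{SC}^{\varepsilon,s}_{\gamma+\eta}(\mathcal P)$ satisfy*
$$n\ge\kappa\cdot\min\left\{n',\ s\log\left(2+\frac{n'}{\min\{r-s,s\}}\right)\right\}.$$

*Proof.* If $n\le s$, the optimal protocol needs at most $s$ rounds, so $n'\le n$. Otherwise let $j=\min\{r-s,s\}$. Lemma 5.1 gives $n'\le n+j2^{Kn/s}$ for a constant $K$. So either $n'\le2n$ or $n'/j\le2\cdot2^{Kn/s}$. In the second case, $s\log(2+n'/j)\le Kn+2s\le(K+2)n$. ∎

The change from $\gamma$ to $\gamma+\eta$ is immaterial for problems with unique correct answers, such as hypothesis tests. For these, parallel repetition reduces the error at a constant-factor cost in users and no cost in rounds.

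So for any such problem that needs at least one user, the sequence $(\mathrm{SC}^{\varepsilon,r}_{1/3})_{r\ge1}$ is $\kappa$-admissible, with $\kappa$ depending only on $\varepsilon$. By Theorem 4.4, a single two-party problem matches it at every $r$, up to factors depending only on $\varepsilon$.

## 6 Discussion and Open Problems

For two-party problems, the sequence $\mathrm{CC}^0,\mathrm{CC}^1,\dots$ determines the sequentially interactive sample complexity at every privacy level and every number of rounds. We have also determined which trade-offs can occur. Two limitations of these results suggest further questions.

1. The relations of Theorem 4.4 have several correct outputs. Can every admissible sequence be realized by a Boolean function?

2. Theorem 3.9 shows that, for two-party problems, the rescaled curve $\varepsilon^2\,\mathrm{SC}^{\varepsilon,r}$ is the same for all $\varepsilon\le1$, up to constants and a small change in error. For general statistical problems, our constant $\kappa$ in Theorem 5.2 depends on $\varepsilon$. Is the rescaled curve always admissible with an absolute constant?
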